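# The levels of a bistochastic matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bistochastic matrix is $s$-unistochastic if its entries are the normalized squared Frobenius norms of the $s\times s$ blocks of a complex unitary matrix. We fix the bistochastic matrix and ask for which $s$ this happens. These integers, its *levels*, are closed under addition. We prove that there is no other constraint, even at a fixed order: there is an absolute constant $d_0$ such that, for each $d\ge d_0$, every additively closed set of positive integers is the set of levels of a $d\times d$ bistochastic matrix. For such $d$, every level $s\geq2$ also contains a matrix that cannot be obtained from two lower levels by a direct sum. In contrast, a $3\times3$ matrix is $s$-unistochastic if and only if it is an average of $s$ unistochastic matrices. For every $s$, we describe these $3\times 3$ matrices by explicit inequalities and compute their volume.

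**Contents.** 1. Introduction · 2. Levels of bistochastic matrices · 3. Matrices of order three · 4. Systems of unitary equations · 5. Encoding equations in bistochastic matrices · 6. Realizing all semigroups

## 1. Introduction

Squaring the moduli of the entries of a unitary matrix produces a *bistochastic* matrix: its entries are non-negative, and each row and column sums to one. We write $\mathsf B_d$ for the polytope of bistochastic matrices of order $d$. Those arising from the unitary group $\mathcal U(d)$ are called *unistochastic*, and they form a set $\mathsf U_d$ which is smaller than $\mathsf B_d$ for $d\ge3$.

More matrices can be reached if the entries are replaced by blocks. Cut $U\in\mathcal U(ds)$ into $s\times s$ blocks $U_{ij}$ and put
$$\varphi_{d,s}(U):=\big(\tfrac1s\|U_{ij}\|_F^2\big)_{i,j=1}^d,\qquad \mathsf U_{d,s}:=\varphi_{d,s}(\mathcal U(ds)).$$
These *generalized unistochastic matrices* were introduced in [SAPŻ21] and studied by Nechita, Ouyang and Szczepanek [NOS23]. The latter authors proved that $\bigcup_s\mathsf U_{d,s}$ is dense in $\mathsf B_d$, and that direct sums give
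$$\tfrac{s}{s+t}\mathsf U_{d,s}+\tfrac{t}{s+t}\mathsf U_{d,t}\subseteq\mathsf U_{d,s+t}.\tag{1.1}$$
They also found that the sets $\mathsf U_{d,s}$ do not increase with $s$. It therefore makes sense to fix $B\in \mathsf B_d$ and consider its set of *levels*
$$\operatorname{Lev}(B):=\{s\ge1: B\in\mathsf U_{d,s}\}.$$
By (1.1), this set is a semigroup under addition. We ask which semigroups occur. Can a matrix be, say, 2- and 5-unistochastic without being 3-unistochastic? A related question is whether the direct sums in (1.1) account for all the higher levels.

Our main result, Theorem 6.1, is that there is an absolute constant $d_0$ such that
$$\forall d\ge d_0\qquad\{\operatorname{Lev}(B):B\in\mathsf B_d\}=\{S\subseteq\{1,2,\dots\}: S+S\subseteq S\}.$$
The order does not depend on the semigroup, although semigroups can have arbitrarily many generators. For $d\ge d_0$ we deduce all inclusions of an intersection of levels in a union of levels (Corollary 6.2). We also show that every level $s\ge2$ contains a matrix not produced by (1.1) (Corollary 6.3). Our constant $d_0$ is very large, and we do not determine its least value.

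For $d=3$ the answers are different. Theorem 3.6 states that
$$\mathsf U_{3,s}=\tfrac1s(\mathsf U_3+\dots+\mathsf U_3)\qquad(s\text{ summands}),$$
and describes this set by explicit inequalities. As consequences,
$$\frac{\operatorname{vol}\mathsf U_{3,s}}{\operatorname{vol}\mathsf B_3}=1-\Big(1-\frac{8\pi^2}{105}\Big)\frac1{s^3},$$
and some semigroups do not occur at order three.

The main difficulty in Theorem 6.1 is that a Frobenius norm says little about a block. In particular, equations between unitary matrices cannot be imposed on the blocks directly. Our tool is a graph with 14 vertices on which certain norm conditions force all blocks to be unitary (Proposition 5.2). With it, we transfer systems of unitary equations to bistochastic matrices without changing the block size.

The set $\mathsf U_3$ was characterized in [AP79, Nak96], and its volume was found in [DŻ09]. For $s\ge2$, the paper [NOS23] determines $\mathsf U_{3,s}$ on the edges of $\mathsf B_3$, as well as one slice of its generalized bracelet conditions. Further examples and numerical evidence appear in [SM16, SAPŻ21, NOS23] and, for real blocks, in [DD26], where these matrices are used in neural networks. The edge result yields the level sets $q\mathbb N$ and $\emptyset$.

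Two other lines of work are close to ours. Every semigroup of non-negative integers is the set of exponents for which a power of some rational matrix is integral [CGZZ24], but there the order must grow with the semigroup. Quantum correlations of constant size can certify unbounded dimension [Fu19, MPS21]. From [Slo19, Fu19] we borrow the idea of encoding group relations, and in particular of conjugating a unitary matrix to one of its powers.

Section 2 fixes the terminology, and Section 3 treats order three. Section 4 realizes semigroups by systems of unitary equations of one fixed shape. Section 5 converts such systems into bistochastic matrices, and Section 6 contains the main theorem.

## 2. Levels of bistochastic matrices

We put $\mathbb N=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$. A *semigroup* is a subset of $\mathbb N$, possibly empty, that is closed under addition. Recall that a non-empty semigroup $S$ is finitely generated and contains all but finitely many multiples of $\gcd S$. The two regimes of this paper compare as follows.

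| Order | Sets of levels | Effect of direct sums |
|---|---|---|
| $d=3$ | $O(N^8)$ possible intersections with $[N]$ | level 1 generates every level |
| $d\ge d_0$ | all semigroups | no level $s\geq 2$ is generated by lower ones |

**Definition 2.1.** A matrix $B\in\mathsf B_d$ is *decomposable at level $s$* if $B\in\frac ts\mathsf U_{d,t}+\frac{s-t}s\mathsf U_{d,s-t}$ for some integer $0<t<s$. Equivalently, $B=\varphi_{d,s}(U)$ for a unitary $U$ whose blocks lie in $\mathcal M_t(\mathbb C)\oplus\mathcal M_{s-t}(\mathbb C)$.

**Example 2.2.** Let $\Pi$ be the permutation matrix with ones in positions $(1,2),(2,3),(3,1)$. By [NOS23, Proposition 3.13], for $\lambda\in[0,1]$,
$$\operatorname{Lev}\big((1-\lambda)I_3+\lambda\Pi\big)=\{s:s\lambda\in\mathbb Z\}.$$
This is $q\mathbb N$ for $\lambda=1/q$, and it is empty for irrational $\lambda$.

**Proposition 2.3.** *We have $\operatorname{Lev}(B\oplus B')=\operatorname{Lev}(B)\cap\operatorname{Lev}(B')$. If $B\oplus B'$ is decomposable at level $s$, then so is $B$.*

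*Proof.* A block of norm zero vanishes. Hence the unitary matrices realizing $B\oplus B'$ are exactly the direct sums of those realizing $B$ and $B'$. ∎

## 3. Matrices of order three

In this section we work with $M=sB$. Let $\Sigma_s:=\mathsf U_3+\dots+\mathsf U_3$, with $s$ summands. By (1.1), $\Sigma_s\subseteq s\mathsf U_{3,s}$.

### 3.1. Holes

Let $M$ be a real $3\times3$ matrix with all row and column sums equal to $s$. Suppose that its diagonal is $(x^2,y^2,z^2)$, with $x,y,z\ge0$. Put
$$\Phi:=M_{12}-M_{21}=M_{23}-M_{32}=M_{31}-M_{13},$$
$$\beta:=(1-x-y-z)(1-x+y+z)(1+x-y+z)(1+x+y-z).$$
Since $M_{12}+M_{21}=s-x^2-y^2+z^2$, and cyclically, $M$ is determined by $s$, its diagonal and $\Phi$. For such a matrix $C$ with $s=1$, expansion gives
$$\tfrac14(\beta-\Phi^2)=C_{12}C_{21}-(xy+z)^2=C_{13}C_{23}-(1-C_{23})x^2-(1-C_{13})y^2-2xyz.\tag{3.1}$$

**Definition 3.1.** Let $\Omega$ be the set of these matrices $C$ with $x+y+z<1$ and $\Phi^2<\beta$. The *holes* of level $s$ are the sets
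$$\Omega_k:=k\Pi+(s-1-k)\Pi^{\mathsf T}+\Omega,\qquad 0\le k\le s-1,$$
and their images under the six permutations of the columns.

**Lemma 3.2.** *Let $C$ have row and column sums one and a non-negative diagonal.*

1. *$C\in\Omega$ if and only if $z\le1$, $C_{12},C_{21}>0$ and $\sqrt{C_{12}C_{21}}>xy+z$. In this case all off-diagonal entries of $C$ lie in $(0,1)$.*
2. *No matrix in $\Omega$ is unistochastic.*
3. *If $x+y+z\le1$ and $\Phi^2=\beta$, then $C$ is unistochastic.*

*Proof.* (1) If $C\in\Omega$, then $C_{12}+C_{21}>0$, and (3.1) gives the stated conditions. The definition of $\Omega$ is invariant under simultaneous permutations of rows and columns, so all off-diagonal entries are positive. Conversely, the conditions imply
$$1-x^2-y^2+z^2=C_{12}+C_{21}>2(xy+z),$$
that is, $(1-z)^2>(x+y)^2$. So $x+y+z<1$, and $\Phi^2<\beta$ by (3.1).

(2) Every $V\in\mathcal U(3)$ satisfies $|V_{11}V_{22}-V_{12}V_{21}|=|V_{33}|$. Apply the triangle inequality and (1).

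(3) Let $q_0,\dots,q_3\ge0$ be such that the numbers $4q_i^2$ are the four factors of $\beta$, in order. The rotation $R$ defined by this unit quaternion has diagonal $(-x,-y,-z)$, and $|R_{12}^2-R_{21}^2|=16q_0q_1q_2q_3=\sqrt\beta$. Hence $C$ is the entrywise square of $R$ or of $R^{\mathsf T}$. ∎

Thus the holes are relatively open subsets of $s\mathsf B_3$. By part (3), a point in the closure of a hole, but not in that hole, belongs to $\Sigma_s$.

### 3.2. Unitary matrices avoid the holes

**Proposition 3.3.** *The set $\Sigma_s$ meets no hole.*

*Proof.* By symmetry it suffices to treat $\Omega_k$. Suppose that $M=\sum_{i=1}^sC^{(i)}\in\Omega_k$ with $C^{(i)}\in\mathsf U_3$. We mark the quantities attached to $C^{(i)}$ by the index $i$. Put
$$\sigma=x^2+y^2+z^2,\qquad\theta=8xyz+4(x^2y^2+y^2z^2+z^2x^2).$$
Then $\beta=(1-\sigma)^2-\theta$, so
$$1-\sqrt\beta=\sigma+\frac{\theta}{1-\sigma+\sqrt\beta}.$$
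We have $\sum\sigma_i=\sigma<1$ and, by Cauchy–Schwarz, $\sum\theta_i\le\theta$. In particular $\beta_i\ge\beta$, and therefore
$$\sum_i(1-\sqrt{\beta_i})\le1-\sqrt\beta.$$
Since $x_i+y_i+z_i<1$, Lemma 3.2(2) gives $\sqrt{\beta_i}\le|\Phi_i|\le1$. So $\Phi=\sum\Phi_i$ is within $1-\sqrt\beta$ of an integer of the parity of $s$. But $M\in\Omega_k$ means that $\Phi$ is at distance less than $\sqrt\beta$ from $2k-s+1$, which has the other parity. This is a contradiction. ∎

The next proof reduces blocks to scalars. The choice of basis in it follows the pattern of min-max arguments for quadratic pencils [Duf55].

**Proposition 3.4.** *The set $s\mathsf U_{3,s}$ meets no hole.*

*Proof.* Suppose that $M=s\varphi_{3,s}(U)\in\Omega_k$. Let $C\in\Omega$ be the corresponding translate, and put $\xi=C_{13}$, $\eta=C_{23}$. Use (3.1) and $2xy=\inf_{\kappa>0}(\kappa x^2+y^2/\kappa)$. This gives $\kappa>0$ such that
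$$\lambda_1M_{11}+\lambda_2M_{22}<\xi\eta,\qquad\lambda_1:=1-\eta+\kappa z,\quad\lambda_2:=1-\xi+z/\kappa.\tag{3.2}$$

It suffices to find $M'\in\Sigma_s$ which has the same third column as $M$ and satisfies (3.2). Indeed, its translate $C'$ then makes (3.1) positive. Moreover $(1-\eta)M'_{11}<\xi\eta\le(1-\xi)(1-\eta)$, so $C'_{12}>0$, and likewise $C'_{21}>0$. Thus $M'\in\Omega_k$, contradicting Proposition 3.3.

Let $T_0=\operatorname{diag}(\lambda_1,-\lambda_2,0)$ and $T=T_0\otimes I_s$. Write $U_j$ for the $j$-th block column of $U$, and $\mu_1\ge\dots\ge\mu_s$ for the eigenvalues of $U_2^*TU_2$. For a unit vector $u\in\mathbb C^s$, put
$$c(u)=(\|U_{j3}u\|)_{j=1}^3\in\mathbb R^3,\qquad m(u)=\max\{\langle b,T_0b\rangle:b\perp c(u),\ \|b\|=1\}.$$
Taking $b$ with $b_2=0$ shows that $m(u)\ge0$.

We claim that every subspace $L\subseteq\mathbb C^s$ of dimension $s-i+1$ contains a unit vector with $m(u)\ge\mu_i$. Otherwise, choose $\mu$ with $\max_Lm<\mu<\mu_i$, so that $0<\mu<\lambda_1$. The form $T_0-\mu$ has signature $(1,2)$ and is negative definite on $c(u)^\perp$ for each unit $u\in L$. It is therefore positive at $(T_0-\mu)^{-1}c(u)$, which means that
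$$\langle U_3u,(T-\mu)^{-1}U_3u\rangle>0.$$
So the form $T-\mu$ is positive definite on $(T-\mu)^{-1}U_3L$. It is also positive definite on an $i$-dimensional subspace of the range of $U_2$. These subspaces are orthogonal for the form, since $U_2^*U_3=0$, and their dimensions add up to $s+1$. As $T-\mu$ has only $s$ positive eigenvalues, the claim follows.

Choose successively orthonormal vectors $u_1,\dots,u_s$ with $m(u_i)\ge\mu_i$. For each $i$, take an orthogonal matrix whose third column is $c(u_i)$ and whose second column attains $m(u_i)$. The sum $M'$ of their entrywise squares has the same third column as $M$, and
$$\lambda_1M'_{12}-\lambda_2M'_{22}\ge\sum_i\mu_i=\lambda_1M_{12}-\lambda_2M_{22}.$$
Since $M'_{11}+M'_{12}=M_{11}+M_{12}$, the matrix $M'$ satisfies (3.2). ∎

### 3.3. The description of $\mathsf U_{3,s}$

**Lemma 3.5.** *The matrices in $\Sigma_s$ with one prescribed row and one prescribed column form a segment, possibly a point or empty.*

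*Proof.* Take the first row and column. The map sending $C\in\mathsf U_3$ to $(C_{11},C_{12},C_{21})=(a,b,c)$ is onto the convex set given by $a,b,c\ge0$, $a+b\le1$, $a+c\le1$, and it has connected fibres. To see this, rephase a unitary matrix so that its first row and column are $(\sqrt a,\sqrt{1-a}\,u)$ and $(\sqrt a,\sqrt{1-a}\,v)$, with non-negative unit vectors $u,v\in\mathbb R^2$. For $a<1$, the remaining corner is $-\sqrt a\,vu^{\mathsf T}+e^{i\delta}v^\perp(u^\perp)^{\mathsf T}$, with $\delta$ arbitrary. For $a=1$, the fibre is $1\oplus\mathsf B_2$.

A continuous surjection between compact Hausdorff spaces with connected fibres pulls connected sets back to connected sets. Hence the $s$-tuples in $\mathsf U_3$ with prescribed sums of first rows and of first columns form a compact connected set. Summation maps this set into a line. ∎

Below, $\{t\}$ denotes the fractional part of $t$.

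**Theorem 3.6.** *For $B\in\mathsf B_3$ and $s\ge1$, the following are equivalent.*

1. *$B\in\mathsf U_{3,s}$.*
2. *$B$ is the average of $s$ unistochastic matrices.*
3. *Every matrix $M$ obtained from $sB$ by permuting rows and columns satisfies*
$$\lfloor M_{12}\rfloor+\lfloor M_{21}\rfloor=s-1\ \Longrightarrow\ \sqrt{\{M_{12}\}\{M_{21}\}}\le\sqrt{M_{11}M_{22}}+\sqrt{M_{33}}.$$

*Proof.* By Lemma 3.2(1), the implication in (3) fails for $M$ exactly when $M\in\bigcup_k\Omega_k$. This union is invariant under simultaneous permutations of rows and columns. So (3) says that $sB$ lies in no hole. We thus have (2)⇒(1) by (1.1), and (1)⇒(3) by Proposition 3.4.

Let $M\in s\mathsf B_3$ lie in no hole. We prove that $M\in\Sigma_s$ by induction on the number of non-zero entries.

Suppose first that $M$ has no positive $2\times2$ submatrix. A Birkhoff decomposition of $M$ then contains neither two permutations of opposite parity nor three of the same parity. After permuting columns, $M=t\Pi+(s-t)\Pi^{\mathsf T}$. If $t$ were not an integer, we would have $M\in\Omega_{\lfloor t\rfloor}$. Hence $M\in\Sigma_s$.

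Otherwise, vary a positive $2\times2$ submatrix in the direction $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Take the maximal segment through $M$ that stays in $s\mathsf B_3$ and avoids the holes. Each endpoint either has fewer non-zero entries than $M$ or lies in the closure of a hole. In both cases it belongs to $\Sigma_s$. By Lemma 3.5, so does $M$. ∎

**Corollary 3.7.** *For every $s\ge1$, we have $\operatorname{vol}\mathsf U_{3,s}/\operatorname{vol}\mathsf B_3=1-(1-8\pi^2/105)s^{-3}$.*

*Proof.* We check that the $6s$ holes are disjoint. Entries of matrices in $\Omega$ lie in $[0,1)$, so taking fractional parts reduces this to $s=1$. Let $C\in\Omega$. Then $C_{12}C_{21}>C_{11}C_{22}$, and
$$\big(\sqrt{C_{11}C_{21}}+\sqrt{C_{12}C_{22}}\big)^2+\big(\sqrt{C_{12}C_{21}}-xy\big)^2=C_{13}C_{23}+z^2.$$
The second square exceeds $z^2$, so $C_{1j}C_{2j}$ is strictly largest at $j=3$. These two inequalities determine the order of the columns.

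The complement of $s\mathsf U_{3,s}$ in the four-dimensional polytope $s\mathsf B_3$ therefore has volume $6s\operatorname{vol}\Omega$. It remains to use $\operatorname{vol}\mathsf U_3/\operatorname{vol}\mathsf B_3=8\pi^2/105$, from [DŻ09, Eq. (32)]. ∎

**Corollary 3.8.** *As $B$ ranges over $\mathsf B_3$, the set $\operatorname{Lev}(B)\cap[N]$ takes $O(N^8)$ values. In particular, some semigroups do not occur at order three.*

*Proof.* By Lemma 3.2(1), membership of $sB$ in a hole depends on the signs of boundedly many polynomials of degree at most four in the four free entries of $B$. There are $O(N^2)$ holes with $s\le N$. A family of $m$ polynomials of bounded degree in four real variables has $O(m^4)$ sign patterns [War68, PR93], which gives the bound. On the other hand, each of the at least $2^{N/2}$ sets of integers in $(N/2,N]$ is the intersection of a semigroup with $[N]$. ∎

## 4. Systems of unitary equations

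For a unitary matrix $g$, write $\operatorname{Re}g=(g+g^*)/2$.

**Definition 4.1.** Let $w_1,\dots,w_k$ be words in unknowns $g_1,\dots,g_m$ and their inverses. A *spectral system* prescribes $\operatorname{spec}w_l\subseteq\{\lambda_l,\mu_l\}$ for each $l$, where $|\lambda_l|=|\mu_l|=1$. A *cosine system* prescribes $\operatorname{Re}w_l=c_lI$, where $c_l\in[-1,1]$. The unknowns and words form the *shape* of the system. A *solution of size $s$* is a solution in $\mathcal U(s)$.

**Lemma 4.2.** *Every spectral system has the same solution sizes as a cosine system whose shape depends only on the original shape.*

*Proof.* Write $\{\lambda_l,\mu_l\}=\{\zeta_le^{\pm i\theta_l}\}$. Add unknowns $J,Z_1,\dots,Z_k$ commuting with all unknowns; a commutator is trivial exactly when its real part is $I$. Impose
$$\operatorname{Re}J=0,\quad\operatorname{Re}Z_l=\operatorname{Re}(\zeta_l)I,\quad\operatorname{Re}(JZ_l)=\operatorname{Re}(i\zeta_l)I,\quad\operatorname{Re}(Z_l^{-1}w_l)=\cos\theta_l\,I.$$
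When $J=iI$, these conditions say that $Z_l=\zeta_lI$ and that the spectral system holds. A general solution is a direct sum of parts with $J=iI$ and $J=-iI$. Complex conjugation turns the second kind into the first. ∎

Spectral systems can express the following conditions, using auxiliary unknowns and shapes that do not depend on the parameters.

- An equality $w=w'$ is $\operatorname{spec}(w^{-1}w')\subseteq\{1\}$.
- An orthogonal projection $P$ is represented by $R=I-2P$, with $\operatorname{spec}R\subseteq\{\pm1\}$.
- For $|\lambda|=1$, the matrix $P^{[\lambda]}:=I+(\lambda-1)P$ is the only unitary $T$ that commutes with $R$ and has $\operatorname{spec}T\subseteq\{1,\lambda\}$ and $\operatorname{spec}RT\subseteq\{1,-\lambda\}$. It may thus be used in words.
- We have $PQ=0$ if and only if $P,Q$ commute and $\operatorname{spec}P^{[i]}Q^{[i]}\subseteq\{1,i\}$. Adding $P^{[-1]}Q^{[-1]}=P'^{[-1]}$ expresses $P+Q=P'$, and hence also $P\le P'$.
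- Equality of ranks is expressed by unitary conjugacy.

We need two more conditions, each with its own auxiliary projections $Q,Q'$:
$$\begin{aligned}w\equiv w'\text{ on }P&:\quad w'^{-1}w=Q^{[-1]}Q'^{[-1]},\quad QP=Q'P=0;\\ \operatorname{Pos}(w)&:\quad w=Q^{[i]}Q'^{[-i]}.\end{aligned}$$
Call a unitary matrix *balanced* if it is conjugate to its inverse.

**Lemma 4.3.** *The condition "$w\equiv w'$ on $P$" implies $wP=w'P$, and the converse holds if $w'^{-1}w$ is balanced. The condition $\operatorname{Pos}(w)$ implies $\operatorname{Re}w\ge0$, and the converse holds if $w$ is balanced.*

*Proof.* The first implication is clear. For its converse, split the balanced matrix into eigenvalues $\pm1$ and blocks $\operatorname{diag}(e^{i\theta},e^{-i\theta})$. Each piece is a product of two Hermitian unitaries, which we take to be the identity on the eigenspace of $1$.

Next, with $R=I-2Q$ and $R'=I-2Q'$, we have $Q^{[i]}Q'^{[-i]}=\frac12(I-iR)(I+iR')$. Its real part is $\frac14(R+R')^2\ge0$. For rank-one projections on $\mathbb C^2$, this product has determinant one and real part $\operatorname{Tr}(QQ')I$. So it realizes every block with $0<\theta\le\pi/2$. ∎

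**Proposition 4.4.** *There is a shape such that every non-empty semigroup $S$ with $1\notin S$ is the set of solution sizes of a cosine system of this shape.*

*Proof.* By Lemma 4.2, it suffices to construct a spectral system. Choose $N\ge1$ such that $S$ is generated by $S\cap[2N+3]$, and put $\omega=e^{i\pi/(2N)}$. Choose unimodular $z_0,z_1$ such that, for $0\le t\le N$ and $e\in\{0,1\}$,
$$\operatorname{Re}z_e^{2^t}\ge0\iff2t+2+e\in S.\tag{4.1}$$
This can be done by descending from $t=N$. A non-real unimodular number has two non-real square roots, whose real parts are non-zero and of opposite signs.

The unknowns are projections $E,E',O,P,F_0,F_1,F$ and unitaries $V,Y,Z_e,T_e$, for $e=0,1$. Require
$$E+E'+O=I,\quad F_0+F_1=F\le E,\quad P\le E,\quad\operatorname{rk}E'=\operatorname{rk}E,\quad\operatorname{rk}O=\operatorname{rk}F_1.$$
Require also that $VFV^*=P$, that $V$ commutes with $E$, and that $Y$ commutes with $E,F_0,F_1$. Finally, with $\langle\lambda\rangle:=E^{[\lambda]}E'^{[\bar\lambda]}$, impose
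$$\begin{array}{lll}Y\equiv I\text{ on }P,&YV\equiv VY\langle\omega\rangle\text{ on }E-F,&\operatorname{Pos}(Y),\\ Z_e\equiv\langle z_e\rangle\text{ on }P,&Z_eV\equiv VZ_e^2\text{ on }E-F,&\\ Z_e\equiv T_e\text{ on }F_e,&\operatorname{Pos}(T_e).&\end{array}$$
The shape does not depend on $S$.

*Every element of $S$ is a solution size.* By direct sums, it suffices to treat $2t+2+e\in S$ with $0\le t\le N$. Let $E,E',O$ project onto the summands of $\mathbb C^{t+1}\oplus\mathbb C^{t+1}\oplus\mathbb C^e$, and let $u_0,\dots,u_t$ be the basis of the first summand. Let $P$ project onto $u_0$, let $F_e$ project onto $u_t$, and put $F_{1-e}=0$.

The unitaries will have the form $g\oplus\bar g\oplus I$. On the first summand, let $V$ be the cyclic shift $u_j\mapsto u_{j+1}$, and let
$$Yu_j=\omega^ju_j,\qquad Z_0u_j=z_0^{2^j}u_j,\qquad Z_1u_j=z_1^{2^j}u_j.$$
Put $T_e=\langle z_e^{2^t}\rangle$ and $T_{1-e}=I$. All words in these unitaries and the $\langle\lambda\rangle$ are balanced, so Lemma 4.3 and (4.1) give a solution.

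*Every solution size belongs to $S$.* Let $K(\lambda)$ be the $\lambda$-eigenspace of $Y$ in $\operatorname{ran}E$. The unitary $V$ maps $\operatorname{ran}(E-F)$ onto $\operatorname{ran}(E-P)$, and it maps $K(\lambda)\cap\ker F$ into $K(\omega\lambda)$. Since $\operatorname{ran}P\subseteq K(1)$, it follows that
$$K(\omega\lambda)=V(K(\lambda)\cap\ker F)\ \text{ if }\omega\lambda\ne1,\qquad K(1)=\operatorname{ran}P\oplus V(K(\bar\omega)\cap\ker F).$$
In particular, if $\lambda\neq1$ is an eigenvalue on $\operatorname{ran}E$, then so is $\lambda\bar\omega$. As $\operatorname{Re}Y\ge0$, the only possible eigenvalues there are $\omega^t$ with $0\le t\le N$.

Writing $K_t=K(\omega^t)$, we obtain
$$K_0=\operatorname{ran}P,\qquad K_{t+1}=V(K_t\cap\ker F),\qquad K_{N+1}=0.$$
By induction, $Z_e$ acts on $K_t$ as $z_e^{2^t}$. Put $m_{t,e}=\dim(K_t\cap\operatorname{ran}F_e)$. If $m_{t,e}>0$, then $z_e^{2^t}$ is an eigenvalue of $T_e$, so $2t+2+e\in S$ by (4.1). Finally, $\dim K_t-\dim K_{t+1}=m_{t,0}+m_{t,1}$, so the size is
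$$2\operatorname{rk}E+\operatorname{rk}F_1=\sum_{t,e}(2t+2+e)\,m_{t,e}\in S.\qquad∎$$

## 5. Encoding equations in bistochastic matrices

### 5.1. Connections on graphs

A *connection* of size $s$ on a graph assigns a matrix $g_{xy}\in\mathcal U(s)$ to each oriented edge, with $g_{yx}=g_{xy}^*$. We also put $g_{xx}=I$. The *holonomy* of a walk is the product of the matrices along it.

Suppose that the edges carry non-zero real weights $t_{xy}=-t_{yx}$, and that $D$ is a set of pairs of vertices at distance two. A connection is *admissible* if
$$\sum_yt_{xy}t_{zy}\,g_{xy}g_{yz}=0\qquad\text{for all }\{x,z\}\in D,\tag{5.1}$$
where $y$ runs over the common neighbours of $x$ and $z$.

**Lemma 5.1.** *For every solvable cosine system, there are a bipartite graph $G$, weights $t$ and a set $D$ with the following properties.*

1. *The number of vertices is bounded in terms of the shape.*
2. *A solution of size $s$ gives an admissible connection of size $s$. Conversely, an admissible connection gives a solution consisting of holonomies.*
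3. *For each 4-cycle of $G$, the real part of the holonomy is a scalar. This scalar is the same for all admissible connections of all sizes.*

*Proof.* We may discard trivial words and assume that the others are cyclically reduced. Start with a bouquet of hexagons, one for each unknown. The word $w_l$ traces a closed walk $(v_j)_{j\in\mathbb Z/L}$, with $L\ge6$ even and $v_j\ne v_{j+2}$. For each word, add two new $L$-cycles $(v'_j)$ and $(v''_j)$, the edges $v_jv'_j$ and $v'_jv''_j$, and an apex joined to the $v''_j$ with $j$ even. The resulting graph $G_0$ is bipartite. The added quadrilaterals, which we call *faces*, form a disc attached along the walk.

Every 4-cycle of $G_0$ is a face. This is immediate for cycles through an apex or through a vertex $v''_j$. In any other 4-cycle, the primed vertices form a run of length two or three, because $v'_j$ has only one neighbour in the bouquet. Length two gives a face, and length three would require $v_j=v_{j+2}$. Distinct faces share at most one edge, so two vertices have at most two common neighbours.

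In the disc of $w_l$, assign $c_f=c_l$ to one face $f$ at the apex, and $c_f=1$ to all other faces. Consider connections for which the holonomy of each face $f$ has real part $c_fI$. All faces of the disc but one then have trivial holonomy. The holonomy of the remaining face is therefore conjugate to that of the boundary walk, up to inversion. So the holonomies of the hexagons solve the system.

Conversely, a solution gives such a connection. Place each unknown on one edge of its hexagon, and $I$ on the other five. Copy the matrices along each walk to its two new cycles, and put $I$ on the edges between layers. Then choose the matrices at the apex successively so that all faces there except the distinguished one have trivial holonomy.

Put $t_{xy}=1$ on the edges of $G_0$ when $x$ is in the first class of the bipartition. For each face $f=(x,y,z,y')$, with $x,z$ in the first class, put $\{x,z\}$ in $D$ and let $\rho=\sqrt{2+2c_f}$. If $\rho>0$, add a vertex $y_f$ adjacent to $x$ and $z$, with $t_{xy_f}=1$ and $t_{zy_f}=-\rho$. This defines $G$.

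With $p=g_{xy}g_{yz}$ and $p'=g_{xy'}g_{y'z}$, condition (5.1) says that $p+p'=\rho u$, where $u=g_{xy_f}g_{y_fz}$ can be any unitary. For $\rho=0$, it says that $p+p'=0$. In either case it can be met exactly when $\operatorname{Re}(pp'^*)=c_fI$. This proves (2). The new 4-cycles have $\operatorname{Re}(pu^*)=\operatorname{Re}(p'u^*)=\frac\rho2I$, which proves (3). ∎

### 5.2. A rigid graph

Let $\Gamma$ have the vertices $p_0,\dots,p_{10},h_0,h_1,r$, and read the index of $h_k$ modulo 2. Its edges, with colours in $\mathbb Z/3$, are as follows.

| Edge | $p_kp_{k+1}$ | $p_kh_k$ | $rp_0$ | $rp_{10}$ |
|---|---|---|---|---|
| Colour | $k$ | $k+1$ | $2$ | $1$ |

Its *squares* are the ten cycles $(p_k,p_{k+1},p_{k+2},h_k)$, for $0\le k\le8$, and $(r,p_0,h_0,p_{10})$. Opposite edges of a square have the same colour. Opposite vertices of a square have exactly two common neighbours. We distinguish two *marked paths*,
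$$(h_1,p_1,p_0,h_0)\qquad\text{and}\qquad(r,p_0,p_1,p_2,p_3,p_4,p_5).$$
The second uses each colour twice.

The graph can be built from the star with centre $p_2$ and leaves $p_1,p_3,h_0$ by adding $h_1,p_0,p_4,p_5,\dots,p_{10},r$ in this order. Each new vertex brings two edges and completes one square. We can therefore choose signs $\sigma_{xy}=-\sigma_{yx}$ on the edges whose product around every square is $-1$. Equivalently, for each square $(x,y,z,y')$, read from any of its vertices,
$$\sigma_{xy}\sigma_{zy}+\sigma_{xy'}\sigma_{zy'}=0.\tag{5.2}$$

**Proposition 5.2.** *Assign matrices $X_{xy}\in\mathcal M_s(\mathbb C)$ to the oriented edges of $\Gamma$, with $X_{yx}=X_{xy}^*$. Suppose that $X_{xy}X_{yz}=X_{xy'}X_{y'z}$ for each square, read from any of its vertices. Suppose also that each $X_{xy}$, and the product along each marked path, has squared Frobenius norm $s$. Then every $X_{xy}$ is unitary.*

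*Proof.* Put $E_{xy}=X_{xy}X_{xy}^*$. In a square $(x,y,z,y')$, two applications of the relations give
$$X_{zy}E_{yx}=X_{zy'}X_{y'x}X_{xy}=E_{zy'}X_{zy}.\tag{5.3}$$
Hence $E_{yz}E_{yx}=X_{zy}^*E_{zy'}X_{zy}$ is Hermitian, so $E_{yz}$ and $E_{yx}$ commute. In particular, the three positive semidefinite matrices $E_{p_2p_1},E_{p_2p_3},E_{p_2h_0}$ commute. Let $\Delta$ be their product and $K$ its range.

The product along the first marked path equals $X_{h_1p_1}X_{p_1p_2}X_{p_2h_0}$. By (5.3), its squared norm is
$$s=\operatorname{Tr}(X_{p_2p_1}E_{p_1h_1}X_{p_1p_2}E_{p_2h_0})=\operatorname{Tr}\Delta.$$

The three edges at $p_2$ have different colours. Let $D_c$ be the restriction to $K$ of $E_{p_2x}^{1/2}$, where $p_2x$ has colour $c$. The $D_c$ commute and are invertible. We construct isometries $W_x:K\to\mathbb C^s$ such that
$$X_{xy}W_y=W_xD_c\quad\text{for every oriented edge }xy\text{ of colour }c.\tag{5.4}$$
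On the initial star, take $W_{p_2}$ to be the inclusion and $W_x=X_{xp_2}W_{p_2}D_c^{-1}$.

Suppose that a new vertex $y'$ completes the square $(x,y,z,y')$, where $xy$ and $yz$ have colours $b$ and $c$. Then
$$X_{y'x}W_xD_b=X_{y'x}X_{xy}W_y=X_{y'z}X_{zy}W_y=X_{y'z}W_zD_c.$$
We may thus define $W_{y'}=X_{y'x}W_xD_c^{-1}=X_{y'z}W_zD_b^{-1}$. It satisfies
$$X_{xy'}W_{y'}=X_{xy}X_{yz}W_zD_b^{-1}=W_xD_c,$$
and symmetrically $X_{zy'}W_{y'}=W_zD_b$. Also $W_{y'}^*W_{y'}=D_c^{-1}W_x^*X_{xy'}W_{y'}=I$. This completes the construction.

By (5.4), the product along the second marked path sends $W_{p_5}$ to $W_r(D_0D_1D_2)^2=W_r\Delta|_K$. Hence $\operatorname{Tr}\Delta^2\le s$, and
$$0\le\operatorname{Tr}(\Delta|_K-I_K)^2\le s-2s+\dim K\le0.$$
So $K=\mathbb C^s$ and $\Delta=I$. Now $\prod_c\det D_c^2=1$, while $\operatorname{Tr}D_c^2=s$ for each $c$. Equality in the arithmetic–geometric mean inequality forces $D_c=I$. Thus $X_{xy}=W_xW_y^*$ is unitary. ∎

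### 5.3. The bistochastic matrix

**Theorem 5.3.** *For every solvable cosine system, there are an integer $d$, bounded in terms of the shape, and matrices $B(\varepsilon)\in\mathsf B_d$, for $\varepsilon>0$, with the following properties.*

1. *If the system has a solution of size $s$, then $B(\varepsilon)\in\mathsf U_{d,s}$ for all $\varepsilon>0$.*
2. *Let $\mathcal A\subseteq\mathcal M_s(\mathbb C)$ be a unital $*$-subalgebra. Suppose that, for a sequence $\varepsilon\to0$, the matrix $B(\varepsilon)$ is the image under $\varphi_{d,s}$ of a unitary with all blocks in $\mathcal A$. Then the system has a solution in $\mathcal A$.*

*Proof.* **Step 1: the coefficients.** Take $G,t,D$ from Lemma 5.1. Glue a separate copy of $\Gamma$ to each edge of $G$, identifying that edge with $p_7p_8$. Let $n$ be the number of vertices of the resulting graph $\widehat G$. Extend $t$ to each copy by the multiple of $\sigma$ that agrees with $t$ on the glued edge. Let $x\mapsto\bar x$ fix the vertices of $G$ and send every other vertex to the vertex $p_7$ of its copy.

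Define a real $n\times n$ matrix $a=a(\varepsilon)$ as follows. Put $a_{xx}=1$, and put $a_{xy}=\varepsilon t_{xy}$ on the edges of $\widehat G$. For each marked path $(v_0,v_1,\dots)$ in each copy, put
$$a_{v_0v_l}=a_{v_0v_1}a_{v_1v_2}\cdots a_{v_{l-1}v_l}\qquad(l\ge2).$$
All other entries are zero. If $a_{xy}\ne0$, then $\bar x$ and $\bar y$ are equal or adjacent in $G$.

**Step 2: the unitary matrix.** Let $g$ be an admissible connection of size $s$. Call a matrix *standard* if it is a unitary multiplied by a number $\gamma\ge0$ that is independent of $g$ and $s$. We use the following observation.

$(*)$ A real linear combination, with coefficients independent of $g$ and $s$, of holonomies of walks of length at most two between two fixed vertices of $G$ is standard.

Indeed, $(\sum b_jp_j)(\sum b_jp_j)^*=\sum b_jb_k\operatorname{Re}(p_jp_k^*)$. Each $p_jp_k^*$ is either $I$ or the holonomy of a 4-cycle, so Lemma 5.1(3) applies.

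Let $A$ be the block matrix with $A_{xy}=a_{xy}g_{\bar x\bar y}$. Order the vertices. By $(*)$, for $x<x'$ we can write
$$(AA^*)_{xx'}=\gamma_{xx'}u_{xx'},$$
with $u_{xx'}$ unitary and $\gamma_{xx'}=\gamma_{x'x}\geq 0$ independent of $g$ and $s$. Let $L$ have one block column for each pair $x<x'$. This column contains $\sqrt{\gamma_{xx'}}\,u_{xx'}$ in row $x$, $-\sqrt{\gamma_{xx'}}\,I$ in row $x'$, and zeros elsewhere. Then $AA^*+LL^*$ is block diagonal, with blocks $\nu_xI$, where
$$\nu_x=\sum_ya_{xy}^2+\sum_{x'\neq x}\gamma_{xx'}=1+O(\varepsilon).$$
The matrix $C=\operatorname{diag}(\nu_x^{-1/2}I)\,[A\ \ L]$ satisfies $CC^*=I$. Hence its Halmos-type dilation [Hal50]
$$U=\begin{bmatrix}0&C\\C^*&I-C^*C\end{bmatrix}$$
is unitary. It has $d=2n+\binom n2$ block rows.

We check that all blocks of $U$ are standard. This is clear for $C$. The diagonal blocks of $C^*C$ are scalars independent of $g$ and $s$, and its other blocks are of three kinds.

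- For two columns of $A$, apply $(*)$.
- For two columns of $L$, there is at most one non-zero term.
- For column $y$ of $A$ and column $(x,x')$ of $L$, the block is
$$\sqrt{\gamma_{xx'}}\,\big(\nu_x^{-1}a_{xy}\,g_{\bar y\bar x}u_{xx'}-\nu_{x'}^{-1}a_{x'y}\,g_{\bar y\bar x'}\big).$$
If both terms are non-zero, multiply on the left by $g_{\bar x\bar y}$ and apply $(*)$. This is possible because $u_{xx'}=\gamma_{xx'}^{-1}(AA^*)_{xx'}$ is itself a combination of the required form.

Thus $B(\varepsilon):=\varphi_{d,s}(U)$ depends on neither $g$ nor $s$. This proves (1).

**Step 3: the leading terms.** For matrices $X_{xy}$ indexed by the support of $a$, put
$$S_{xx'}(\varepsilon,X)=\sum_ya_{xy}a_{x'y}X_{xy}X_{x'y}^*.$$
We need its lowest-order part in $\varepsilon$ for three kinds of pairs.

(a) For an edge $xy$ of $\widehat G$, it is
$$\varepsilon\,t_{xy}\,(X_{xy}X_{yy}^*-X_{xx}X_{yx}^*).$$

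(b) Let $\{x,z\}$ belong to $D$, or be a pair of opposite vertices of a square in a copy of $\Gamma$. Then $a_{xz}=a_{zx}=0$, and the gluing creates no new common neighbours. The lowest-order part is
$$\varepsilon^2\sum_yt_{xy}t_{zy}X_{xy}X_{zy}^*,$$
summed over the common neighbours.

(c) For $(v_0,v_l)$ on a marked path, with $l\ge2$, the two rows of $a$ meet only in the columns $v_{l-1}$, $v_l$ and, if it exists, $v_{l+1}$. The last contributes $O(\varepsilon^{l+2})$. The part of order $l$ is
$$a_{v_0v_l}\,(X_{v_0v_l}X_{v_lv_l}^*-X_{v_0v_{l-1}}X_{v_lv_{l-1}}^*).$$

All these expressions vanish for $X_{xy}=g_{\bar x\bar y}$. This follows from (5.1), (5.2) and the identity $g_{\bar x\bar y}g_{\bar y\bar z}=g_{\bar x\bar z}$ inside each copy of $\Gamma$. The corresponding numbers $\gamma$ are therefore $O(\varepsilon^2)$, $O(\varepsilon^3)$ and $O(\varepsilon^{l+1})$, respectively.

**Step 4: passing to the limit.** Take unitaries as in (2). Keep their first $n$ block rows, and multiply row $x$ by $\sqrt{\nu_x}$. We obtain $[0\ \ \widetilde A\ \ \widetilde L]$, where $\widetilde A$ and $\widetilde L$ have the block norms prescribed by $B(\varepsilon)$. In particular, $\widetilde A_{xy}=a_{xy}X_{xy}(\varepsilon)$ with $\|X_{xy}(\varepsilon)\|_F^2=s$. Two rows of $\widetilde L$ meet in at most one column, so orthogonality gives
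$$\|S_{xx'}(\varepsilon,X(\varepsilon))\|_F\le s\gamma_{xx'}\qquad(x\ne x').$$

Along a subsequence, $X_{xy}(\varepsilon)\to X_{xy}\in\mathcal A$ for all $(x,y)$ in the support of $a$, and $\|X_{xy}\|_F^2=s$. By Step 3, the expressions (a), (b), (c) vanish at $X$. The normalization of row $x$ shows that $X_{xx}$ is unitary. Replacing each $X_{xy}$ by $X_{xx}^*X_{xy}$, we may assume that $X_{xx}=I$.

Now (a) gives $X_{yx}=X_{xy}^*$ on edges. By (b) and (5.2), the square relations of Proposition 5.2 hold in every copy of $\Gamma$. By (c), the product along a marked path from $v_0$ to $v_l$ equals $X_{v_0v_l}$, so it has squared norm $s$. Proposition 5.2 shows that $X$ is unitary on every edge of $G$. By (b), it is an admissible connection, and Lemma 5.1(2) gives a solution in $\mathcal A$. ∎

## 6. Realizing all semigroups

Let $d_1$ be the bound in Theorem 5.3 for the shape of Proposition 4.4, and put $d_0:=d_1+3$.

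**Theorem 6.1.** *Let $d\ge d_0$. A set $S\subseteq\mathbb N$ equals $\operatorname{Lev}(B)$ for some $B\in\mathsf B_d$ if and only if it is closed under addition.*

*Proof.* Necessity follows from (1.1). By Proposition 2.3, we may always increase the order by adding an identity summand. If $1\in S$, take the identity matrix. If $S$ is empty, use Example 2.2.

Otherwise, let $q=\gcd S$. Apply Theorem 5.3 to the system given by Proposition 4.4. Part (1) gives $S\subseteq\operatorname{Lev}(B(\varepsilon))$ for all $\varepsilon$. Part (2), with $\mathcal A=\mathcal M_s(\mathbb C)$, shows that any fixed $s\notin S$ is not a level of $B(\varepsilon)$ once $\varepsilon$ is small enough. Since $q\mathbb N\setminus S$ is finite, one value of $\varepsilon$ gives
$$\operatorname{Lev}(B(\varepsilon))\cap q\mathbb N=S.$$
By Example 2.2 and Proposition 2.3, the matrix $B(\varepsilon)\oplus\big((1-\frac1q)I_3+\frac1q\Pi\big)$ has $S$ as its set of levels. ∎

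**Corollary 6.2.** *Let $d\ge d_0$ and let $S,T\subseteq\mathbb N$ be non-empty. Then*
$$\bigcap_{s\in S}\mathsf U_{d,s}\subseteq\bigcup_{t\in T}\mathsf U_{d,t}$$
*if and only if some element of $T$ is a sum of elements of $S$, with repetitions allowed.*

*Proof.* Sufficiency follows from (1.1). For necessity, take a matrix whose set of levels is the semigroup generated by $S$. ∎

**Corollary 6.3.** *For every $d\ge d_0$ and $s\ge2$, some matrix in $\mathsf U_{d,s}$ is not decomposable at level $s$.*

*Proof.* Apply Theorem 5.3 to the system whose solution sizes are $s\mathbb N$. Then $s$ is a level of every $B(\varepsilon)$. Suppose that $B(\varepsilon)$ were decomposable at level $s$ along a sequence $\varepsilon\to0$. Along a subsequence, the same splitting $s=t+(s-t)$ would occur. Part (2) would give a solution in $\mathcal M_t(\mathbb C)\oplus\mathcal M_{s-t}(\mathbb C)$, and hence one of size $t<s$. This is impossible. Proposition 2.3 allows us to increase the order to $d$. ∎

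**Remark 6.4.** The conclusions of Theorem 6.1 and Corollary 6.3 fail for $d=3$, by Corollary 3.8 and Theorem 3.6. We do not know at which order either first holds, and in particular what happens for $d=4$. The matrices constructed here have many zero entries, and we leave open which semigroups arise from strictly positive matrices.
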